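\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{When Is Distance Concentration Monotone in the Dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random vector $\bX$ with $d$ i.i.d.\ coordinates. Under mild moment conditions, the standard deviation of $\|\bX\|_p$ becomes negligible in comparison with its mean as $d\to\infty$. We ask whether every additional coordinate makes this ratio smaller. The answer is yes for all nondegenerate coordinate distributions with finite variance if and only if
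\[
0.5644\ldots=\frac{1}{\log_2(2+\sqrt2)}\le p\le 2 .
\]
For the expected relative contrast between the farthest and nearest points of a sample, the corresponding range is $0<p\le1$. The main tool is a new comparison between moments of different orders of sums of nonnegative i.i.d.\ random variables.
\end{abstract}

\section{Introduction}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ real random variables. For $d\ge1$ and $0<p<\infty$, put $\bX=(X_1,\ldots,X_d)$ and
\[
\|\bX\|_p=\Bigg(\sum_{j=1}^d|X_j|^p\Bigg)^{1/p}.
\]
As is customary, we speak of a $p$-norm even when $p<1$. We call $X$ \emph{admissible} if $\E X^2<\infty$ and $|X|$ is not almost surely constant. This is exactly what is needed for the \emph{relative standard deviation}
\[
\rho_p(d)=\frac{\sqrt{\Var\|\bX\|_p}}{\E\|\bX\|_p}
\]
to be finite and positive.

A small value of $\rho_p(d)$ means that independent copies of $\bX$ are hard to tell apart by their distance to the origin. The consequences for nearest neighbor search were pointed out by \citet{Beyer}, and they led \citet{Aggarwal} and \citet{Francois} to examine exponents $p<1$. \citet{BM} put the asymptotic theory on a rigorous footing. They proved that $\rho_p(d)\to0$ when $\E|X|^{\max(2,p)}<\infty$, and found the limit of $\sqrt d\,\rho_p(d)$ when $\E|X|^{\max(4,3p)}<\infty$. Later work includes variance estimates for Gaussian vectors when $p$ grows with $d$ \citep{PVZ,LyT}, and exponential bounds that are uniform in $p$ \citep{Tyukin}.

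It is tempting to summarize these results by saying that more coordinates mean more concentration. Taken literally, this is the inequality
\begin{equation}\label{mono}
\rho_p(d+1)<\rho_p(d),
\end{equation}
on which limit theorems are silent. For which $p$ does (\ref{mono}) hold in every dimension and for every admissible $X$? The question is of the same kind as that of the monotonicity of entropy in the central limit theorem \citep{ABBN}, and we have not found it in the literature. We show that the answer is
\begin{equation}\label{pstar}
p_*\le p\le2,\qquad\text{where}\quad p_*=\frac1{\log_2(2+\sqrt2)}=0.5644\ldots
\end{equation}
Thus the Euclidean norm is the last one with this property, and the exponent $p=1/2$ narrowly fails to have it.

The closest earlier results concern the moments $\E\overline Y_d^{\,\beta}$ of an average of $d$ nonnegative i.i.d.\ variables. By \citet{MP}, they decrease with $d$ if $\beta>1$ and increase if $0<\beta<1$. \citet{LT} proved that they are log-concave in $d$ for $0<\beta<1$, and conjectured log-convexity for $\beta>1$. The conjecture was established by \citet{GMR}; see also \citet{Ouimet} for Bernoulli variables. These theorems deal with one order $\beta$ at a time. Our problem involves two, since with $Y=|X|^p$
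\begin{equation}\label{ratio}
1+\rho_p^2(d)=\frac{\E\overline Y_d^{\,2/p}}{\big(\E\overline Y_d^{\,1/p}\big)^2}.
\end{equation}
When $1\le p\le2$, the numerator and denominator move in opposite directions, and monotonicity follows at once from \citet{MP}. For all other $p$ they move in the same direction, and their speeds must be compared. The difficult case is $p<1$.

Section 2 develops this comparison for general sums and deduces (\ref{pstar}). It also gives the best constant relating two arbitrary dimensions when $p\ge1$. Section 3 answers the same question for the relative contrast of a sample. One analytic lemma is proved separately, in Section 4.

\section{Monotone behavior of $p$-norms}

\subsection{Ratios of moments}

In this subsection, $Y,Y_1,Y_2,\ldots$ are i.i.d., nonnegative and not almost surely constant. We write $S_d=Y_1+\cdots+Y_d$ and $\overline Y_d=S_d/d$. For $1<s<r$ and $\E Y^r<\infty$, we study the ratio
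\[
Q_d=\frac{(\E S_d^r)^{1/r}}{(\E S_d^s)^{1/s}}.
\]
The passage from one summand to two is governed by the function
\[
f(\beta)=\frac{1-2^{1-\beta}}{\beta},\qquad\beta>1.
\]

\begin{proposition}\label{first}
Fix $1<s<r$.
\begin{enumerate}[$(i)$]
\item If $f(r)\ge f(s)$, then $Q_2<Q_1$ whenever $\E Y^r<\infty$.
\item If $f(r)<f(s)$, then $Q_2>Q_1$ for some Bernoulli variable $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\beta>1$ and $x,y\ge0$, set
\[
D_\beta(x,y)=\frac1\beta\left[\frac{x^\beta+y^\beta}2-\Big(\frac{x+y}2\Big)^\beta\right]\ge0 .
\]
By differentiation, $t\mapsto D_\beta(1,t)$ decreases on $[0,1]$ from $f(\beta)/2$ to $0$.

\paragraph{Proof of $(i)$.}
Let $g(x)=x^r/r-x^s/s$, and for $0\le t\le1$ let
\[
h(t)=2D_r(1,t)-2D_s(1,t)=g(1)+g(t)-2g\Big(\frac{1+t}2\Big).
\]
There is an $x_0\in(0,1)$ such that $g'$ decreases on $[0,x_0]$ and increases on $[x_0,1]$. Hence $h'(t)=g'(t)-g'((1+t)/2)$ is nonnegative while $(1+t)/2\le x_0$, decreasing while $t\le x_0\le(1+t)/2$, and nonpositive when $t\ge x_0$. Its sign can therefore change only from plus to minus, and $h$ attains its minimum at an endpoint. As $h(0)=f(r)-f(s)\ge0$ and $h(1)=0$, we have $h\ge0$. With $\delta=r-s$, homogeneity gives
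\begin{equation}\label{pointwise}
D_r(x,y)\ge\max(x,y)^\delta D_s(x,y).
\end{equation}

We now argue as in the usual proof of Schur's inequality. Consider the symmetric function
\[
T(x,y,z)=\sum_{\text{cyclic}}\big[z^sD_r(x,y)-z^rD_s(x,y)\big].
\]
If $x\ge y\ge z>0$, then by (\ref{pointwise})
\begin{align*}
T(x,y,z)&\ge z^sD_s(x,y)(x^\delta-z^\delta)+y^sD_s(x,z)(x^\delta-y^\delta)-x^sD_s(y,z)(x^\delta-y^\delta)\\
&\ge(x^\delta-y^\delta)\,x^sy^s\big[D_s(1,z/x)-D_s(1,z/y)\big]\ge0 .
\end{align*}
By symmetry and continuity, $T\ge0$ on $[0,\infty)^3$. Put $e_\beta=\E D_\beta(Y_1,Y_2)/\E Y^\beta$. The inequality $\E T(Y_1,Y_2,Y_3)\ge0$ says that $e_r\ge e_s$. Since $0<se_s<1$, Bernoulli's inequality yields
\[
\frac{\E\overline Y_2^{\,r}}{\E Y^r}=1-re_r\le1-re_s<(1-se_s)^{r/s}=\Bigg(\frac{\E\overline Y_2^{\,s}}{\E Y^s}\Bigg)^{r/s},
\]
that is, $Q_2<Q_1$.

\paragraph{Proof of $(ii)$.}
If $\Prob\{Y=0\}=\varepsilon=1-\Prob\{Y=1\}$, then $\E\overline Y_2^{\,\beta}/\E Y^\beta=1-\varepsilon\beta f(\beta)$. Thus $Q_2/Q_1=1+\varepsilon(f(s)-f(r))+\mathrm O(\varepsilon^2)$ as $\varepsilon\to0$.
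\end{proof}

For the later steps we use a different method. We express moments through the Laplace transform, as \citet{LT} do for orders below one, and treat the number of summands as a real parameter, a device familiar from \citet{Haagerup}. Recall that if $\ell\ge0$ is an integer and $\ell<\beta<\ell+1$, then for $x\ge0$
\begin{equation}\label{rep}
x^\beta=\frac1{\Gamma(-\beta)}\int_0^\infty\Bigg(e^{-wx}-\sum_{j=0}^\ell\frac{(-wx)^j}{j!}\Bigg)\frac{\mathrm dw}{w^{1+\beta}}.
\end{equation}
Both $\Gamma(-\beta)$ and the integrand have the sign of $(-1)^{\ell+1}$, so expectations may be taken under the integral. The next lemma, proved in Section 4, bounds the derivative with respect to the number of summands from both sides.

\begin{lemma}\label{key}
Suppose that $\E Y=1$ and $v=\Var Y<\infty$. Let $\psi(u)=-\log\E e^{-uY}$, and for real $t\ge2$ and $u>0$ define
\[
\Xi_t(u)=ve^{t\psi(u)}+(2t+v)\psi'(u)-2(t+v)\frac{\psi(u)}u .
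\]
\begin{enumerate}[$(i)$]
\item We have $\Xi_t(u)\ge v\psi^2(u)/2$.
\item If $\E Y^3<\infty$, put $\kappa=\E(Y-1)^3$ and $C_t=vt(t-v)/2+\kappa(4t+v)/6$. Then
\[
e^{-t\psi(u)}\,\Xi_t(u)\le C_tu^2\quad\text{for all }u>0,\qquad\text{and}\qquad\lim_{u\downarrow0}\frac{\Xi_t(u)}{u^2}=C_t .
\]
\end{enumerate}
\end{lemma}

\begin{proposition}\label{later}
Fix $1<\beta\le4$, suppose that $\E Y^{\max(2,\beta)}<\infty$, and let $U_d=S_d/(\E S_d^2)^{1/2}$. Then, for every $d\ge2$,
\[
\E U_{d+1}^\beta>\E U_d^\beta\quad\text{if }1<\beta<2,\qquad\qquad
\E U_{d+1}^\beta\le\E U_d^\beta\quad\text{if }2\le\beta\le4 .
\]
\end{proposition}

\begin{proof}
Rescale so that $\E Y=1$, and set $\tau_t=\sqrt{t(t+v)}$. Then $U_d=S_d/\tau_d$. For $w>0$ and real $t\ge2$, let
\[
F_t(w)=e^{-t\psi(u)}-1+tu,\qquad\text{where } u=w/\tau_t .
\]
At integer times, $F_d(w)=\E(e^{-wU_d}-1+wU_d)$. Since $t\,\partial u/\partial t=-u(2t+v)/(2t+2v)$, we find that
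\[
G(w):=F_{d+1}(w)-F_d(w)=\int_d^{d+1}\frac{u\,e^{-t\psi(u)}\,\Xi_t(u)}{2(t+v)}\dd t .
\]
By Lemma \ref{key}$(i)$, $G(w)>0$. Because $\E U_d^2=\E U_{d+1}^2=1$, formula (\ref{rep}) gives, for $\beta$ in $(1,2)$ as well as in $(2,3)$,
\[
\E U_{d+1}^\beta-\E U_d^\beta=\frac1{\Gamma(-\beta)}\int_0^\infty G(w)\frac{\mathrm dw}{w^{1+\beta}}.
\]
This is positive on the first interval and negative on the second.

Next, let $3<\beta<4$. By Lemma \ref{key}$(ii)$,
\[
G(w)\le\theta w^3,\qquad\text{where }\theta=\int_d^{d+1}\frac{C_t}{2(t+v)\tau_t^3}\dd t,
\]
and $G(w)/w^3\to\theta$ as $w\downarrow0$ by dominated convergence. A third order Taylor expansion of $F_{d+1}-F_d$ at zero identifies this limit as $\theta=(\E U_d^3-\E U_{d+1}^3)/6$. Now (\ref{rep}) with $\ell=3$ reads
\[
\E U_{d+1}^\beta-\E U_d^\beta=\frac1{\Gamma(-\beta)}\int_0^\infty\big(G(w)-\theta w^3\big)\frac{\mathrm dw}{w^{1+\beta}}\le0 .
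\]
The case $\beta=2$ is trivial. The cases $\beta=3$ and $\beta=4$ follow by letting the exponent increase to these values.
\end{proof}

Since $Q_d=(\E U_d^r)^{1/r}/(\E U_d^s)^{1/s}$, the two propositions combine as follows.

\begin{corollary}\label{cor}
Fix $1<s\le2\le r\le4$ with $s<r$. If $\E Y^r<\infty$, then $Q_{d+1}\le Q_d$ for all $d\ge2$, with strict inequality when $s<2$. The whole sequence $\{Q_d\}_{d\ge1}$ is nonincreasing for every such $Y$ if and only if $f(r)\ge f(s)$.
\end{corollary}

For $s=2$, for instance, the condition is $r\le3$: the strictly concave function $r\mapsto1-2^{1-r}-r/4$ vanishes at $2$ and at $3$.

\subsection{The relative standard deviation}

From now on we take $Y=|X|^p$ and $\alpha=1/p$, so that $\|\bX\|_p=S_d^\alpha$. Two simple facts will be useful. The first is the inequality of \citet{MP}: if $\varphi\ge0$ is convex on an interval containing the values of $Y$, then
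\begin{equation}\label{MP}
\E\varphi(\overline Y_{d+1})\le\E\varphi(\overline Y_d).
\end{equation}
It follows from Jensen's inequality, since $\overline Y_{d+1}$ is the mean of the $d+1$ averages obtained by omitting one summand. For the same reason, it is strictly reversed when $\varphi$ is strictly concave and the expectations are finite.

The second fact concerns the two-point laws
\begin{equation}\label{two}
\Prob\{Y=1\}=1-\varepsilon,\qquad\Prob\{Y=1+a\}=\varepsilon,\qquad a>0 .
\end{equation}
Exactly one of $Y_1,\ldots,Y_d$ differs from $1$ with probability $d\varepsilon+\mathrm O(\varepsilon^2)$, and two or more do so with probability $\mathrm O(\varepsilon^2)$. Hence, for fixed $a$ and $d$, as $\varepsilon\to0$,
\begin{equation}\label{rare}
\rho_p^2(d)=\varepsilon d\,\big((1+a/d)^\alpha-1\big)^2+\mathrm O(\varepsilon^2).
\end{equation}

For $p\ge1$, the worst possible effect of a change of dimension can be found exactly.

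\begin{proposition}\label{norms}
Fix $p\ge1$ and $1\le d<d'$. Then
\[
\sup_{X\ \mathrm{admissible}}\ \frac{\rho_p(d')}{\rho_p(d)}=\Big(\frac{d'}d\Big)^{1/2-1/p}.
\]
If $p>1$, the supremum is not attained.
\end{proposition}

\begin{proof}
For $p=1$ we have $\rho_1(d)=\rho_1(1)/\sqrt d$. So let $0<\alpha<1$, and put $L(u)=\E e^{-uY}$. Applying (\ref{rep}) with $\ell=0$ to each factor in $\E(S_d^\alpha S_d^\alpha)$ and in $(\E S_d^\alpha)^2$, we obtain
\[
\frac{\Var S_d^\alpha}d=\frac1{\Gamma^2(-\alpha)}\int_0^\infty\!\!\int_0^\infty\frac{L(u+w)^d-L(u)^dL(w)^d}{d}\,\frac{\mathrm du\dd w}{(uw)^{1+\alpha}}.
\]
Two decreasing functions of $Y$ have nonnegative covariance, so $L(u)L(w)\le L(u+w)\le1$. For $0\le y\le x\le1$, the quantity $(x^d-y^d)/d=\int_y^xz^{d-1}\dd z$ is nonincreasing in $d$. The same is therefore true of $d^{-1}\Var S_d^\alpha$. On the other hand, $\E\overline Y_d^{\,\alpha}$ is strictly increasing, by the concave form of (\ref{MP}). Consequently
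\[
d^{2\alpha-1}\rho_p^2(d)=\frac{d^{-1}\Var S_d^\alpha}{(\E\overline Y_d^{\,\alpha})^2}
\]
is strictly decreasing, which gives the upper bound with strict inequality. Finally, (\ref{rare}) shows that for the laws (\ref{two})
\begin{equation}\label{sharp}
\lim_{a\to\infty}\lim_{\varepsilon\to0}\frac{\rho_p^2(d')}{\rho_p^2(d)}=\Big(\frac{d'}d\Big)^{1-2\alpha},
\end{equation}
so the bound cannot be improved.
\end{proof}

We can now state the main result. Recall that $p_*=1/\log_2(2+\sqrt2)$.

\begin{proposition}\label{main}
The sequence $\{\rho_p(d)\}_{d\ge1}$ is nonincreasing for every admissible $X$ if and only if $p_*\le p\le2$. More precisely:
\begin{enumerate}[$(i)$]
\item If $p_*\le p\le2$, then $\rho_p(d+1)<\rho_p(d)$ for every admissible $X$ and all $d\ge1$.
\item If $1/2\le p<p_*$, then $\rho_p(d+1)\le\rho_p(d)$ for every admissible $X$ and all $d\ge2$.
\item If $0<p<p_*$, then $\rho_p(2)>\rho_p(1)$ for some Bernoulli variable $X$.
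\item If $p>2$, then for each $D\ge2$ there is a two-point law with $\rho_p(1)<\cdots<\rho_p(D)$.
\end{enumerate}
\end{proposition}

The two endpoints have different causes. Above $2$, monotonicity is destroyed by coordinates that are occasionally very large. Below $p_*$, it is destroyed by coordinates that occasionally vanish. As an example, take $p=1/2$ and $X$ Bernoulli with mean $3/4$. Then $\rho_p^2(1)=1/3=49/147$, while $\rho_p^2(2)=53/147$. By $(ii)$, the first step is the only one at which an increase can occur for this exponent, whatever the distribution.

\begin{proof}[Proof of Proposition \ref{main}]
For $1\le p\le2$, part $(i)$ is contained in Proposition \ref{norms}. Part $(iv)$ follows from (\ref{sharp}), applied to the finitely many pairs $(d,d+1)$ with $d<D$, on choosing first $a$ large and then $\varepsilon$ small.

Let $p<1$, and take $s=\alpha$ and $r=2\alpha$. Then $\E Y^r=\E X^2<\infty$, and (\ref{ratio}) becomes $1+\rho_p^2(d)=Q_d^{2\alpha}$. A direct calculation gives
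\[
f(2\alpha)-f(\alpha)=\frac{1-2(1-2^{-\alpha})^2}{2\alpha}.
\]
This is nonnegative exactly when $2^{-\alpha}\ge1-1/\sqrt2=1/(2+\sqrt2)$, that is, when $p\ge p_*$. Proposition \ref{first} thus proves $(iii)$, as well as the case $d=1$ of $(i)$. If $1/2\le p<1$, then $1<s\le2<r\le4$, so Corollary \ref{cor} covers all $d\ge2$, with strict inequality for $p>1/2$. This completes the proof of $(i)$ and $(ii)$.
\end{proof}

In view of $(ii)$, one might hope that every exponent $p<1$ becomes monotone beyond some dimension depending only on $p$. This is not so.

\begin{proposition}\label{small}
There is a $p_0>0$ such that, for every $p\le p_0$ and every $d\ge1$, some Bernoulli variable $X$ satisfies $\rho_p(d+1)>\rho_p(d)$.
\end{proposition}

\begin{proof}
By Proposition \ref{main}$(iii)$, we may assume that $N=d+1\ge3$. Put $\lambda=2.1^{-\alpha}$ and $z=\lambda/N$, and let $X$ be Bernoulli with mean $z/(1+z)$. Define
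\[
w_k(\beta)=\binom Nkz^kk^\beta,\qquad K(\beta)=\frac{\sum_{k=1}^Nkw_k(\beta)}{\sum_{k=1}^Nw_k(\beta)}.
\]
From $\binom dk=\binom Nk(1-k/N)$ we get $\E S_d^\beta/\E S_N^\beta=(1+z)(1-K(\beta)/N)$, and hence
\[
\frac{1+\rho_p^2(d)}{1+\rho_p^2(d+1)}=\frac{1-K(2\alpha)/N}{(1+z)(1-K(\alpha)/N)^2}.
\]
It is therefore enough to show that $K(2\alpha)\ge2K(\alpha)$. Using $w_1(\alpha)=\lambda$ and $k\le2^{k-1}$, we have
\[
K(\alpha)\le\sum_{k\ge1}\frac{\lambda^{k-1}k^\alpha}{(k-1)!}\le\exp(\lambda2^\alpha).
\]
Moreover, $w_1(2\alpha)=\lambda$, $w_2(2\alpha)\le\lambda^24^\alpha$ and $w_3(2\alpha)\ge\lambda^39^\alpha/27$, so that
\[
\frac{K(2\alpha)}3\ge1-\frac{w_1(2\alpha)+w_2(2\alpha)}{w_3(2\alpha)}\ge1-27\Big(\frac{4.41}9\Big)^\alpha-27\Big(\frac{8.4}9\Big)^\alpha .
\]
Both bounds are free of $N$ and tend to $1$ as $\alpha\to\infty$. The result follows.
\end{proof}

\begin{remark}
We do not claim that $1/2$ is the smallest exponent for which Proposition \ref{main}$(ii)$ holds. Nor do we know whether the criterion $f(r)\ge f(s)$ of Corollary \ref{cor} remains valid for all pairs $1<s<r$.
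\end{remark}

\section{Nearest and farthest points}

Concentration is also commonly measured within a sample. Fix $n\ge2$, let $\bX_1,\ldots,\bX_n$ be independent copies of $\bX$, and suppose that $\Prob\{X=0\}=0$. The expected \emph{relative contrast} is
\[
\gamma_p(d)=\E\left(\frac{\max_{1\le i\le n}\|\bX_i\|_p-\min_{1\le i\le n}\|\bX_i\|_p}{\min_{1\le i\le n}\|\bX_i\|_p}\right)\in[0,\infty].
\]
Here the question is settled by (\ref{MP}) and the laws (\ref{two}) alone, and the answer is a different one.

\begin{proposition}\label{contrast}
Fix $n\ge2$.
\begin{enumerate}[$(i)$]
\item If $0<p\le1$, then $\gamma_p(d+1)\le\gamma_p(d)$ for all $d\ge1$ and every $X$ with $\Prob\{X=0\}=0$.
\item If $p>1$, then for each $D\ge2$ there is a two-point law with $\gamma_p(1)<\cdots<\gamma_p(D)$.
\end{enumerate}
\end{proposition}

Thus both criteria are monotone for all distributions exactly when $p_*\le p\le1$. For $1<p\le2$, and in particular for the Euclidean norm, they may disagree about the effect of new coordinates over an arbitrarily long range of dimensions. Among the genuine norms, the Manhattan norm is the only one for which both are always monotone.

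\begin{proof}[Proof of Proposition \ref{contrast}]
Let $A_1,\ldots,A_n$ be independent copies of $\overline Y_d$. Then $1+\gamma_p(d)=\E\Phi(A_1,\ldots,A_n)$, where
\[
\Phi(a_1,\ldots,a_n)=\max_{i\ne j}\,(a_i/a_j)^\alpha .
\]
When $\alpha\ge1$, both $x^\alpha$ and $x^{-\alpha}$ are convex on $(0,\infty)$, so $\Phi$ is convex in each argument separately. Replace the $A_i$, one at a time, by independent copies of $\overline Y_{d+1}$. By (\ref{MP}), applied conditionally on the other arguments, no replacement increases the expectation. This proves $(i)$.

For the laws (\ref{two}) with $a=1$, the reasoning that led to (\ref{rare}) gives
\[
\gamma_p(d)=\varepsilon nd\,\big((1+1/d)^\alpha-1\big)+\mathrm O(\varepsilon^2).
\]
If $\alpha<1$, then $((1+x)^\alpha-1)/x$ is strictly decreasing in $x>0$. The coefficient of $\varepsilon$ is therefore strictly increasing in $d$, and $(ii)$ holds for small $\varepsilon$.
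\end{proof}

\section{Proof of Lemma \ref{key}}

If $\E Y^3<\infty$, then as $u\downarrow0$
\[
\psi(u)=u-\frac{vu^2}2+\frac{\kappa u^3}6+\mathrm o(u^3),\qquad\psi'(u)=1-vu+\frac{\kappa u^2}2+\mathrm o(u^2).
\]
On substitution in $\Xi_t(u)$, the terms of order $0$ and $1$ cancel, leaving $C_tu^2+\mathrm o(u^2)$. This gives the limit in $(ii)$.

To prove the two inequalities, we may assume that $Y$ is bounded. Indeed, if $Y$ is replaced by $\min(Y,M)/\E\min(Y,M)$ and $M\to\infty$, then $v$, $\psi(u)$, $\psi'(u)$ and, in case $(ii)$, $\kappa$ converge to their original values.

For $x\ge0$, let $\E_x$ denote expectation under the probability with density $e^{\psi(x)-xY}$, and put
\[
m(x)=\E_xY,\qquad V(x)=\E_x(Y-m(x))^2,\qquad k(x)=\E_x(Y-m(x))^3 .
\]
Then $\psi'=m$, $m'=-V$, $V'=-k$ and $k'=3V^2-\E_x(Y-m)^4$. Also, $V>0$ and $k(0)=\kappa$. In particular, $\psi$ is increasing and concave, and
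\begin{equation}\label{basic}
0<m(x)\le1,\qquad xm(x)\le\psi(x)\le x .
\end{equation}

\paragraph{The variance $V$.}
Let $b=\E Y^2=1+v$ and
\begin{equation}\label{eta}
\eta=\E\big(Y(Y-b)^2\big)=\E Y^3-b^2=\kappa+v-v^2 .
\end{equation}
Define
\[
q(x)=v-(b-m(x))e^{-\psi(x)}=v-\E\big((b-Y)e^{-xY}\big).
\]
We have $q(0)=0$. Since $\E(Y(b-Y))=0$,
\[
q'(x)=\E\big(Y(b-Y)(e^{-xY}-e^{-xb})\big)\in[0,\eta x],
\]
and so $0\le q(x)\le\eta x^2/2$. Let $R=(qe^\psi)'=(q'+qm)e^\psi$. By (\ref{basic}), $0\le R\le\eta x(1+\psi/2)e^\psi$. Differentiating the identity $m=b-(v-q)e^\psi$, we conclude that
\begin{equation}\label{V}
V=v(e^\psi)'-R,\qquad0\le R(x)\le\eta xe^{2\psi(x)},\qquad V(x)\le ve^{\psi(x)} .
\end{equation}

\paragraph{The third moment $k$.}
As $Y\ge0$, the Cauchy--Schwarz inequality gives $m\,\E_xY^3\ge(V+m^2)^2$. Since $k=\E_xY^3-3mV-m^3$, it follows that
\begin{equation}\label{klow}
k\ge\frac{V^2}m-mV\ge-\frac{m^3}4 .
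\end{equation}
Applied to $Y-m$ and $(Y-m)^2-V$, the same inequality gives Pearson's bound $\E_x(Y-m)^4\ge V^2+k^2/V$. Therefore, with $y=V/m^2$,
\[
k'-2mk\le2V^2+m^2V-\frac{(k+mV)^2}V\le m^4(y+2y^2-y^3)\le3m .
\]
The second step uses the first inequality in (\ref{klow}). The last uses $m\le1$ and the fact that the maximum of $y+2y^2-y^3$ over $y\ge0$, attained at $(2+\sqrt7)/3$, equals $2.63\ldots$ Thus $(k+3/2)e^{-2\psi}$ is nonincreasing, and
\begin{equation}\label{kup}
k(x)\le\Big(\kappa+\frac32\Big)e^{2\psi(x)}-\frac32 .
\end{equation}
Note that $\kappa+3/2>0$ by (\ref{klow}).

\paragraph{A decomposition of $\Xi_t$.}
Fix $t\ge2$ and $u>0$, and write $z=\psi(u)$. We shall twice use the error formula for the trapezoidal rule,
\begin{equation}\label{trap}
\phi(0)+\phi(u)-\frac2u\int_0^u\phi(x)\dd x=\frac1u\int_0^ux(u-x)\phi''(x)\dd x .
\end{equation}
By definition,
\[
\Xi_t(u)=v(e^{tz}-1)+v\Big(1+m(u)-\frac{2z}u\Big)-2t\Big(\frac zu-m(u)\Big).
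\]
The middle term is handled by (\ref{trap}) with $\phi=m$. For the last one, (\ref{V}) and integration by parts give
\[
\frac zu-m(u)=\frac1u\int_0^uxV(x)\dd x=v\Big(e^z-\frac1u\int_0^ue^{\psi(x)}\dd x\Big)-\frac1u\int_0^uxR(x)\dd x .
\]
Since $u^{-1}\int_0^ue^{xz/u}\dd x=(e^z-1)/z$, we arrive at
\begin{equation}\label{dec}
\Xi_t(u)=vH(z)+v\Delta_1+\Delta_2+v\Delta_3,
\end{equation}
where
\begin{align*}
H(z)&=e^{tz}-1-2t\Big(e^z-\frac{e^z-1}z\Big),&
\Delta_1&=\frac{2t}u\int_0^u\big(e^{\psi(x)}-e^{xz/u}\big)\dd x,\\
\Delta_2&=\frac{2t}u\int_0^uxR(x)\dd x,&
\Delta_3&=\frac1u\int_0^ux(u-x)k(x)\dd x .
\end{align*}
The function $H$ has the expansion
\[
H(z)=\sum_{j\ge2}c_jz^j,\qquad c_j=\frac1{j!}\Big(t^j-\frac{2tj}{j+1}\Big).
\]
Because $t\ge2$, all these coefficients are positive, and
\begin{equation}\label{c2}
c_2=\frac{t^2}2-\frac{2t}3\ge\frac{t^2}6\ge\frac23 .
\end{equation}

\paragraph{Proof of $(i)$.}
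We have $\Delta_1\ge0$ by concavity of $\psi$, and $\Delta_2\ge0$ by (\ref{V}). By (\ref{klow}) and (\ref{basic}),
\[
\Delta_3\ge-\frac14\int_0^uxm^3(x)\dd x\ge-\frac14\int_0^u\psi(x)\psi'(x)\dd x=-\frac{z^2}8 .
\]
Hence $\Xi_t(u)\ge v(2/3-1/8)z^2\ge vz^2/2$.

\paragraph{Proof of $(ii)$.}
For $0\le x\le u$ we have $xz/u\le\psi(x)\le z$. The mean value theorem, (\ref{trap}) with $\phi=\psi$, and (\ref{V}) therefore yield
\[
\Delta_1\le te^z\Big(\frac2u\int_0^u\psi(x)\dd x-z\Big)=\frac{te^z}u\int_0^ux(u-x)V(x)\dd x\le\frac{tv}6\,u^2e^{tz}.
\]
Here and in the next display we use $e^{2z}\le e^{tz}$. By (\ref{V}) and (\ref{kup}),
\[
\Delta_2\le\frac{2t\eta}3\,u^2e^{tz},\qquad\Delta_3\le\frac\kappa6\,u^2e^{tz}+\frac{u^2}4(e^{tz}-1).
\]
The last term is absorbed by means of the inequality
\begin{equation}\label{series}
\frac{H(z)}{z^2}+\frac{e^{tz}-1}4\le c_2e^{tz},
\end{equation}
which we check coefficient by coefficient. The constant terms agree, so we need $c_{j+2}\le(c_2-1/4)\,t^j/j!$ for $j\ge1$. For $j=1$, this follows from $c_3=t(t^2/6-1/4)$ and (\ref{c2}). For $j\ge2$,
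\[
c_{j+2}\le\frac{t^{j+2}}{(j+2)!}\le\frac{t^2}{12}\,\frac{t^j}{j!}\le\Big(\frac{t^2}6-\frac14\Big)\frac{t^j}{j!},
\]
and (\ref{c2}) applies again. This proves (\ref{series}).

Finally, $H(z)\le u^2H(z)/z^2$, since $0<z\le u$. Inserting these bounds in (\ref{dec}), and then using (\ref{eta}) and the value of $c_2$, we obtain
\[
\frac{e^{-tz}\,\Xi_t(u)}{u^2}\le vc_2+\frac{tv^2}6+\frac{2t\eta}3+\frac{v\kappa}6=\frac{vt(t-v)}2+\frac{\kappa(4t+v)}6=C_t .
\]
The lemma is proved.\qed

\end{document}
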